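\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\hS}{\hat{S}}
\newcommand{\ve}[2]{\langle #1 , #2 \rangle}
\DeclareMathOperator{\ESO}{ESO}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{A Short Analysis of Smoothed Parallel Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fercoq and Richt\'arik showed that parallel coordinate descent, applied to the Nesterov smoothing of a max-type function, needs $O(n\beta'/\tau)$ iterations when $\tau$ out of $n$ blocks are updated at a time. The factor $\beta'$ is explicit. In the best case it equals $1+(\omega-1)(\tau-1)/(n-1)$, where $\omega$ bounds the number of nonzero blocks in a row of the data matrix. We derive all three of their formulas for $\beta'$, for arbitrary blocks and with the same weights, from one deterministic inequality. Its proof consists of Cauchy--Schwarz and a triangle inequality. We then prove the iteration bounds from scratch, correcting a side condition in the non-strongly convex case. A separate short argument shows that $\beta'=1+\omega\tau/n$ is valid for every dual norm in their setting, whatever the number of rows.
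\end{abstract}

\section{Introduction}

When a convex problem has millions of variables, it is attractive to let each processor update its own randomly chosen block of them. Simultaneous updates interfere with one another, and the stepsize must be shortened to compensate. Whether parallelism pays off depends on how much shortening is needed. Fercoq and Richt\'arik \cite{FR} answered this question for smoothed max-type functions with sparse data. The purpose of this paper is to give a simpler proof of their result.

\subsection{Samplings and overapproximations}

Split $x\in\R^N$ into blocks $x^{(i)}\in\R^{N_i}$, $i\in[n]=\{1,\dots,n\}$. Given positive definite matrices $B_i$ and weights $w_i>0$, put
\[
\|t\|_{(i)}^2=\ve{B_it}{t},\qquad \|x\|_w^2=\sum_{i=1}^n w_i\|x^{(i)}\|_{(i)}^2 .
\]
For $S\subseteq[n]$, the vector $h_{[S]}$ agrees with $h$ on the blocks in $S$ and vanishes elsewhere. We write $\nabla_i\phi$ for block $i$ of $\nabla\phi$.

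A random set $\hS\subseteq[n]$ of cardinality $\tau\ge1$ is a \emph{$\tau$-uniform sampling} if it contains each $i$ with probability $\alpha=\tau/n$. It is \emph{$\tau$-nice} if all sets of that cardinality are equally likely. Following \cite{RT}, we write $(\phi,\hS)\sim\ESO(\beta,w)$, for \emph{expected separable overapproximation}, if
\begin{equation}\label{eq:eso}
\Exp\big[\phi(x+h_{[\hS]})\big]\le\phi(x)+\alpha\Big(\ve{\nabla\phi(x)}{h}+\frac\beta2\|h\|_w^2\Big),\qquad x,h\in\R^N .
\end{equation}
The main result of \cite{FR} consists of explicit ESO parameters (Theorems 13 and 15 there) and the iteration bounds they yield (Theorems 16 and 17).\footnote{All statements about \cite{FR} refer to the arXiv version of September 2013.} Nearly all the work in that paper goes into the ESO.

\subsection{Brief literature review}

\textbf{Stepsizes.} Richt\'arik and Tak\'a\v{c} \cite{RT} introduced ESO and established it for partially separable functions. Streamlined or more general derivations were given by Fercoq and Richt\'arik \cite[Theorem 1]{APPROX}, Qu and Richt\'arik \cite{QR}, and Salzo and Villa \cite[Theorem 3.1]{SV}. These assume partial separability or a quadratic upper bound given by a matrix. They therefore offer a route to the Euclidean case of \cite{FR} ($p=2$ below), but do not give its constants for other norms. For $p=1$, the case of L-infinity regression and boosting, we know of no proof besides the original one, which is quoted in \cite{Ada}.

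\textbf{Ingredients.} The row-wise use of Cauchy--Schwarz and the union bound for $p=1$ are taken from \cite{FR}. Expectations restricted to the event $i\in\hS$ appear there, in and after the proof for $p=1$, and also in \cite{SV}. The triangle inequality we use is the classical 2-convexity of $\ell_q$ for $q\geq2$ \cite{LT}. An unweighted form of it underlies \cite[Lemma 6]{FR}.

\textbf{Complexity.} The passage from an ESO to an iteration bound is due to Richt\'arik and Tak\'a\v{c} \cite{RT0,RT}, and Section~\ref{sec:complexity} is a condensed form of their argument. For sharper bounds under an ESO, see \cite{TTR,SV}.

\subsection{Contents}

Section~\ref{sec:method} gives the setting and lists our contributions. The ESO is proved in Section~\ref{sec:eso} and the iteration bounds in Section~\ref{sec:complexity}. Section~\ref{sec:free} contains a new stepsize, which is not needed for the proof of the main result.

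\section{The Problem and the Method}\label{sec:method}

\subsection{Nonsmooth and smoothed problems}

We wish to minimize $F=f+\Psi$ or $F_\mu=f_\mu+\Psi$ over $\R^N$, and assume that the minimum in question is attained. The setting is that of \cite{FR}.

\begin{enumerate}
\item \textbf{(Loss)} For $A\in\R^{m\times N}$, a nonempty compact convex set $Q\subseteq\R^m$, a convex function $g:\R^m\to\R$ and $\mu>0$,
\[
f(x)=\max_{z\in Q}\{\ve{Ax}{z}-g(z)\},\qquad f_\mu(x)=\max_{z\in Q}\{\ve{Ax}{z}-g(z)-\mu d(z)\}.
\]

\item \textbf{(Prox function)} The function $d$ is continuous, with $\min_Qd=0$ and $\max_Qd=D$. It is $\sigma$-strongly convex on $Q$ in the norm $\|z\|_v=\|(v_jz_j)_j\|_p$, where $v_j>0$ and $1\le p\le2$. The conjugate norm is $\|u\|_v^*=\|(u_j/v_j)_j\|_q$, where $1/p+1/q=1$.

\item \textbf{(Sparsity)} Write $A=[A_1,\dots,A_n]$ with $0\ne A_i\in\R^{m\times N_i}$, and let $A_{ji}$ be row $j$ of $A_i$. Every row of $A$ has at most $\omega\le n$ nonzero blocks; this is called \emph{Nesterov separability of degree $\omega$}. For each $j$ we fix a set $J_j\subseteq[n]$ of exactly $\omega$ elements containing $\{i:A_{ji}\ne0\}$.

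\item \textbf{(Regularizer)} $\Psi(x)=\sum_i\Psi_i(x^{(i)})$, with each $\Psi_i$ proper, closed and convex.

\item \textbf{(Weights)} $w_i^*=\max\{(\|A_it\|_v^*)^2:\|t\|_{(i)}=1\}$.
\end{enumerate}

The \emph{smoothed parallel coordinate descent method} (SPCDM) with parameter $\beta>0$ starts at $x_0\in\dom\Psi$. It draws independent copies $S_0,S_1,\dots$ of $\hS$ and sets $x_{k+1}=x_k+h(x_k)_{[S_k]}$, where
\begin{equation}\label{eq:step}
h(x)^{(i)}=\arg\min_{t\in\R^{N_i}}\Big\{\ve{\nabla_if_\mu(x)}{t}+\frac{\beta w_i^*}{2}\|t\|_{(i)}^2+\Psi_i(x^{(i)}+t)-\Psi_i(x^{(i)})\Big\}.
\end{equation}

\subsection{The smoothing inequality}

We use Nesterov's estimate in a form that keeps $Ah$ intact, rather than bounding it through an operator norm.

\begin{prop}[Nesterov \cite{Nes}]\label{prop:nes}
The function $f_\mu$ is convex and differentiable, $f_\mu\le f\le f_\mu+\mu D$, and
\begin{equation}\label{eq:nes}
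f_\mu(x+h)\le f_\mu(x)+\ve{\nabla f_\mu(x)}{h}+\frac{(\|Ah\|_v^*)^2}{2\mu\sigma},\qquad x,h\in\R^N.
\end{equation}
\end{prop}

\begin{proof}
Convexity and the comparison with $f$ are immediate. Let $z_x$ attain the maximum defining $f_\mu(x)$. By strong concavity, for all $z\in Q$,
\[
\ve{Ax}{z}-g(z)-\mu d(z)\le f_\mu(x)-\tfrac{\mu\sigma}{2}\|z-z_x\|_v^2 .
\]
Add $\ve{Ah}{z}\le\ve{Ah}{z_x}+\|Ah\|_v^*\|z-z_x\|_v$ and maximize over $z$. This gives \eqref{eq:nes} with $A^Tz_x$ in place of the gradient. Since also $f_\mu(x+h)\ge f_\mu(x)+\ve{Ah}{z_x}$, the gradient exists and equals $A^Tz_x$.
\end{proof}

\subsection{Contributions}

\begin{enumerate}
\item \textbf{One lemma for all cases.} We split the error term in \eqref{eq:nes} among the updated blocks \emph{before} taking expectations, charging each block only for collisions in its own rows (Lemma~\ref{lem:split}). The three formulas for $\beta'$ are then a worst-case bound, a mean and a union bound for the same collision counts. The table shows what this replaces.

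\begin{center}
\begin{tabular}{|p{0.56\textwidth}|p{0.28\textwidth}|}
\hline
\emph{Step in \cite{FR}} & \emph{Here}\\
\hline
Operator norms of column submatrices, estimated separately for different $p$ (Theorem 5, Lemmas 6 and 7) & Lemma~\ref{lem:split}, for all $p$ at once\\
\hline
Smoothing in a product space with one copy of $\R^m$ per outcome of $\hS$, and its translation into an ESO (Section 4.2, Lemma 9, Theorems 10 and 11) & Not needed\\
\hline
Sampling identities, a second moment, a two-case count, and two norm estimates for the stacked operator (Lemma 14, proof of Theorem 15) & The law of $|J_j\cap\hS|$ given $i\in\hS$, for $i\in J_j$\\
\hline
\end{tabular}
\end{center}

In the Euclidean case we also avoid the conditioning on $|J_j\cap\hS|$ and the second moment used in \cite{APPROX}, and the eigenvalue bounds used in \cite{QR}.

\item \textbf{Complete iteration bounds.} We prove the generic complexity estimates that \cite{FR} quotes from \cite{RT}. In the non-strongly convex case, the side condition on the accuracy printed in \cite{FR} is insufficient. We give a counterexample and a bound valid for every accuracy.

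\item \textbf{A new stepsize.} For $\tau$-nice samplings, $\beta'=1+\omega\tau/n$ works for all $p\in[1,2]$ (Theorem~\ref{thm:free}).
\end{enumerate}

\section{Expected Separable Overapproximation}\label{sec:eso}

\subsection{Splitting the error among the blocks}

Put $r=q/2\in[1,\infty]$. Then $\|\cdot\|_r$ is a norm, and $(\|u\|_v^*)^2=\|(u_j^2/v_j^2)_j\|_r$. Given $h\in\R^N$, define
\[
a_{ji}=A_{ji}h^{(i)}/v_j,\qquad b_i=(a_{1i}^2,\dots,a_{mi}^2).
\]
Note that $a_{ji}=0$ unless $i\in J_j$. By the definition of $w^*$,
\begin{equation}\label{eq:b}
\|b_i\|_r=(\|A_ih^{(i)}\|_v^*)^2\le w_i^*\|h^{(i)}\|_{(i)}^2 .
\end{equation}
For $S\subseteq[n]$, let $\eta(S)\in\R^m$ be the vector of \emph{collision counts} $\eta_j(S)=|J_j\cap S|$. The symbol $\circ$ denotes the entrywise product.

\begin{lem}[Splitting]\label{lem:split}
For all $x,h\in\R^N$ and $S\subseteq[n]$,
\begin{equation}\label{eq:split}
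f_\mu(x+h_{[S]})\le f_\mu(x)+\sum_{i\in S}\Big(\ve{\nabla_if_\mu(x)}{h^{(i)}}+\frac{\|\eta(S)\circ b_i\|_r}{2\mu\sigma}\Big).
\end{equation}
\end{lem}

\begin{proof}
The sum $\sum_{i\in S}a_{ji}$ has at most $\eta_j(S)$ nonzero terms. By Cauchy--Schwarz, its square is at most $\eta_j(S)\sum_{i\in S}a_{ji}^2$. The triangle inequality now gives
\[
(\|Ah_{[S]}\|_v^*)^2=\Big\|\Big(\big(\textstyle\sum_{i\in S}a_{ji}\big)^2\Big)_j\Big\|_r
\le\Big\|\displaystyle\sum_{i\in S}\eta(S)\circ b_i\Big\|_r\le\sum_{i\in S}\|\eta(S)\circ b_i\|_r .
\]
Substitute this into \eqref{eq:nes}, applied to $h_{[S]}$.
\end{proof}

As $\eta_j(S)\le\min\{\omega,|S|\}$, inequalities \eqref{eq:b} and \eqref{eq:split} imply
\begin{equation}\label{eq:det}
f_\mu(x+h_{[S]})\le f_\mu(x)+\ve{\nabla f_\mu(x)}{h_{[S]}}+\frac{\min\{\omega,|S|\}}{2\mu\sigma}\|h_{[S]}\|_{w^*}^2 .
\end{equation}

\subsection{ESO for uniform and nice samplings}

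For $1\le l\le\min\{\omega,\tau\}$, let
\[
\pi_l=\frac{\binom{\omega}{l}\binom{n-\omega}{\tau-l}}{\binom n\tau},\qquad c_l=\max\Big\{\frac l\omega,\frac{\tau-l}{n-\omega}\Big\},
\]
with $c_l=l/\omega$ if $\omega=n$. Note that $\pi_l=0$ for $l<\tau-(n-\omega)$; in \cite{FR} these terms are left out of the sum below.

\begin{thm}[ESO; Theorems 13 and 15 of \cite{FR}]\label{thm:eso}
We have $(f_\mu,\hS)\sim\ESO\big(\frac{\beta'}{\mu\sigma},w^*\big)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\hS$ is $\tau$-uniform, $1\le p\le2$, and $\beta'=\beta_1'=\min\{\omega,\tau\}$;
\item[(ii)] $\hS$ is $\tau$-nice, $p=2$, and $\displaystyle\beta'=\beta_2'=1+\frac{(\omega-1)(\tau-1)}{\max\{1,n-1\}}$;
\item[(iii)] $\hS$ is $\tau$-nice, $p=1$, and $\displaystyle\beta'=\beta_3'=\sum_{k=1}^{\min\{\omega,\tau\}}\min\Big\{1,\ \frac{mn}{\tau}\sum_{l=k}^{\min\{\omega,\tau\}}c_l\pi_l\Big\}$.
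\end{enumerate}
\end{thm}

\begin{proof}
Write $\eta=\eta(\hS)$, and let $\Exp_i$ and $\Prob_i$ denote expectation and probability given $i\in\hS$. Take expectations in \eqref{eq:split}, where term $i$ is present with probability $\alpha$. In view of \eqref{eq:b}, it suffices to show that
\begin{equation}\label{eq:goal}
\Exp_i\|\eta\circ b_i\|_r\le\beta'\|b_i\|_r\qquad\text{for each } i .
\end{equation}
Only rows $j$ with $i\in J_j$ contribute to \eqref{eq:goal}, and from now on $j$ ranges over these rows.

(i) Every $\eta_j$ is at most $\beta_1'$.

(ii) Given $i\in\hS$, the rest of $\hS$ is a uniformly random $(\tau-1)$-subset of $[n]\setminus\{i\}$. It contains each of the other $\omega-1$ elements of $J_j$ with probability $(\tau-1)/(n-1)$. Hence $\Exp_i\eta_j=\beta_2'$. Since $r=1$, \eqref{eq:goal} follows by linearity.

(iii) Now $r=\infty$, so $\|\eta\circ b_i\|_r\le(\max_j\eta_j)\|b_i\|_r$. The description of $\hS$ in (ii) gives
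\[
\Prob_i(\eta_j=l)=\frac{\binom{\omega-1}{l-1}\binom{n-\omega}{\tau-l}}{\binom{n-1}{\tau-1}}=\frac n\tau\,\frac l\omega\,\pi_l\le\frac n\tau\,c_l\pi_l .
\]
A union bound over at most $m$ rows yields
\[
\Exp_i\max_j\eta_j=\sum_{k=1}^{\min\{\omega,\tau\}}\Prob_i\big(\max_j\eta_j\ge k\big)\le\beta_3' .\qedhere
\]
\end{proof}

The proof gives slightly more in case (iii). One may replace $c_l$ by $l/\omega$, and $m$ by the largest number of nonzero rows in any $A_i$.

\section{Iteration Complexity}\label{sec:complexity}

In this section SPCDM is run with $\beta=\beta'/(\mu\sigma)$, where $\hS$ and $\beta'$ are as in any case of Theorem~\ref{thm:eso}. For $\phi\in\{f_\mu,\Psi\}$, let $\sigma_\phi\ge0$ be a strong convexity constant, meaning that $\phi-\frac{\sigma_\phi}2\|\cdot\|_{w^*}^2$ is convex. The ESO forces $\sigma_{f_\mu}\le\beta$.

Let $x_\mu^*$ minimize $F_\mu$, and put $\xi(x)=F_\mu(x)-F_\mu(x_\mu^*)$. A minimizer exists whenever one of the iteration bounds below is finite, because $F_\mu$ then has a nonempty compact level set.

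\begin{lem}[One step; cf.\ \cite{RT}]\label{lem:step}
Let $x\in\dom\Psi$ and $x_+=x+h(x)_{[\hS]}$. For every $\theta\in[0,1]$,
\begin{equation}\label{eq:one}
\Exp\,\xi(x_+)\le(1-\alpha\theta)\xi(x)+\frac{\alpha\theta}{2}\Big(\theta(\beta+\sigma_\Psi)-\sigma_{f_\mu}-\sigma_\Psi\Big)\|x-x_\mu^*\|_{w^*}^2 .
\end{equation}
If $\beta'=\min\{\omega,\tau\}$, then moreover $\xi(x_+)\le\xi(x)$ for every outcome of $\hS$.
\end{lem}

\begin{proof}
Let $H_i(t)$ be the expression minimized in \eqref{eq:step}, so that $h(x)$ minimizes $H(h)=\sum_iH_i(h^{(i)})$. Put $u=x_\mu^*-x$. The ESO and the separability of $\Psi$ give
\[
\Exp\,\xi(x_+)\le\xi(x)+\alpha H(h(x))\le\xi(x)+\alpha H(\theta u).
\]
To obtain \eqref{eq:one}, bound $H(\theta u)$ using
\begin{align*}
\ve{\nabla f_\mu(x)}{u}&\le f_\mu(x_\mu^*)-f_\mu(x)-\tfrac12\sigma_{f_\mu}\|u\|_{w^*}^2,\\
\Psi(x+\theta u)-\Psi(x)&\le\theta\big(\Psi(x_\mu^*)-\Psi(x)\big)-\tfrac12\theta(1-\theta)\sigma_\Psi\|u\|_{w^*}^2 .
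\end{align*}
If $\beta'=\min\{\omega,\tau\}$, then \eqref{eq:det} gives $\xi(x_+)-\xi(x)\le\sum_{i\in\hS}H_i(h(x)^{(i)})\le\sum_{i\in\hS}H_i(0)=0$.
\end{proof}

\begin{thm}[Complexity: smoothed problem]\label{thm:smooth}
Let $0<\epsilon<\xi(x_0)$, $0<\rho<1$ and $\Lambda=\log\frac{\xi(x_0)}{\epsilon\rho}$. Let $R$ be the diameter of $\{x:F_\mu(x)\le F_\mu(x_0)\}$ in the norm $\|\cdot\|_{w^*}$. Suppose that either
\begin{enumerate}
\item[(i)] $\sigma_{f_\mu}+\sigma_\Psi>0$ and $\displaystyle k\ge\frac n\tau\cdot\frac{\beta+\sigma_\Psi}{\sigma_{f_\mu}+\sigma_\Psi}\cdot\Lambda$, or
\item[(ii)] $\beta'=\min\{\omega,\tau\}$ and $\displaystyle k\ge\frac{2n}\tau\cdot\max\Big\{\frac{\beta R^2}{\epsilon},1\Big\}\cdot\Lambda$.
\end{enumerate}
Then $\Prob(F_\mu(x_k)-\min F_\mu\le\epsilon)\ge1-\rho$.
\end{thm}

\begin{proof}
(i) Take $\theta=(\sigma_{f_\mu}+\sigma_\Psi)/(\beta+\sigma_\Psi)$. The last term of \eqref{eq:one} vanishes, so $\Exp\,\xi(x_k)\le e^{-\alpha\theta k}\xi(x_0)\le\epsilon\rho$. Apply Markov's inequality.

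(ii) Take $\theta=\min\{1,\epsilon/(\beta R^2)\}$, and use \eqref{eq:one} with both strong convexity constants set to zero. Since $\xi(x_s)$ never increases, $\|x_s-x_\mu^*\|_{w^*}\le R$ for all $s$, and therefore
\[
\Exp[\xi(x_{s+1})\mid x_s]\le(1-\alpha\theta)\xi(x_s)+\tfrac12\alpha\theta\epsilon .
\]
Let $\zeta_s=\xi(x_s)$ if $\xi(x_s)>\epsilon$, and $\zeta_s=0$ otherwise. Then $\Exp[\zeta_{s+1}\mid x_s]\le e^{-\alpha\theta/2}\zeta_s$. This follows from the display if $\zeta_s>0$, and from monotonicity if $\zeta_s=0$. Hence
\[
\Prob(\xi(x_k)>\epsilon)\le\Exp\,\zeta_k/\epsilon\le e^{-\alpha\theta k/2}\xi(x_0)/\epsilon\le\rho.\qedhere
\]
\end{proof}

\begin{thm}[Complexity: nonsmooth problem]\label{thm:nonsmooth}
Let $\Delta=F(x_0)-\min F$, $0<\epsilon'<\Delta$ and $0<\rho<1$. Set $\mu=\epsilon'/(2D)$ and $\Lambda'=\log\frac{2\Delta+\epsilon'}{\epsilon'\rho}$. Let $R'$ be the diameter of $\{x:F(x)\le F(x_0)+\epsilon'/2\}$ in the norm $\|\cdot\|_{w^*}$. Suppose that either
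\begin{enumerate}
\item[(i)] $\sigma_{f_\mu}+\sigma_\Psi>0$ and $\displaystyle k\ge\frac n\tau\cdot\frac{2\beta'D/(\sigma\epsilon')+\sigma_\Psi}{\sigma_{f_\mu}+\sigma_\Psi}\cdot\Lambda'$, or
\item[(ii)] $\beta'=\min\{\omega,\tau\}$ and $\displaystyle k\ge\frac{2n}\tau\cdot\max\Big\{\frac{4\beta'D(R')^2}{\sigma(\epsilon')^2},1\Big\}\cdot\Lambda'$.
\end{enumerate}
Then $\Prob(F(x_k)-\min F\le\epsilon')\ge1-\rho$.
\end{thm}

\begin{proof}
Put $\epsilon=\epsilon'/2=\mu D$. By Proposition~\ref{prop:nes}, $F_\mu\le F\le F_\mu+\epsilon$. Thus $R\le R'$, and $F(x)-\min F$ differs from $\xi(x)$ by at most $\epsilon$ on $\dom\Psi$. In particular $\epsilon<\xi(x_0)\le\Delta+\epsilon$, so $\Lambda\le\Lambda'$. Theorem~\ref{thm:smooth} therefore applies, and $\xi(x_k)\le\epsilon$ implies $F(x_k)-\min F\le\epsilon'$.
\end{proof}

These statements compare with Theorems 16 and 17 of \cite{FR} as follows.

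\begin{enumerate}
\item Parts (i) are the same. In parts (ii), \cite{FR} has only the first entry of the maximum. The bounds thus coincide whenever that entry is at least $1$, which in Theorem~\ref{thm:smooth} means $\epsilon\le\beta R^2$. If $\Psi\equiv0$, the second entry can be dropped for every accuracy, since $\theta\le1$ was used only to estimate $\Psi$.

\item For general $\Psi$ the second entry cannot be dropped, even under the side conditions $\epsilon<2n\beta/\tau$ and $(\epsilon')^2<8nD\beta'/(\sigma\tau)$ imposed in \cite{FR}. Take $m=N=n\ge2$, $\tau=1$, $A=I$, $Q=[-1,1]^n$, $g=0$, $d(z)=\frac12\|z\|_2^2$, $p=2$ and $v_j=B_i=1$. Then $\sigma=\omega=\beta'=w_i^*=1$ and $D=n/2$. For $0<\delta\le1$, let
\[
\Psi(x)=\|x\|_1/\delta,\qquad x_0=(\delta,\dots,\delta),\qquad \epsilon'=2\epsilon=\rho=\tfrac12,\qquad\mu=\tfrac1{2n}.
\]
The side conditions hold, both optimal values are $0$, and both initial values lie in $[n,2n]$. Both level sets lie in $\{\|x\|_1\le(2n+1)\delta\}$, so for small $\delta$ the printed bounds allow $k=1$. But for $k<n$ some coordinate of $x_k$ still equals $\delta$, and so $F(x_k)\ge F_\mu(x_k)\ge1$.

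\item A footnote in \cite{FR} considers the variant that rejects steps increasing $F_\mu$. Rejection preserves \eqref{eq:one} and enforces monotonicity. For that variant our proof gives parts (ii) with any $\beta'$ for which the ESO holds.
\end{enumerate}

\section{A Stepsize Independent of the Number of Rows}\label{sec:free}

For fixed $n$, $\omega$ and $\tau$, the factor $\beta_3'$ grows with $m$ until it reaches $\min\{\omega,\tau\}$. We now show that this growth can be avoided, by revealing $\hS$ one element at a time. Martingales of this kind are classical in sampling without replacement \cite{Ser}, as is the use of a smoothness inequality along martingale increments \cite{Pis}. For functions with a quadratic upper bound given by a matrix, a similar interpolation between block and global constants is known; see, e.g., \cite{HR}. To our knowledge, the following two statements are new.

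\begin{lem}\label{lem:mart}
Let $\phi:\R^N\to\R$ be convex and differentiable. Suppose that, for some positive weights $L$, we have $\phi(y+u)\le\phi(y)+\ve{\nabla\phi(y)}{u}+\frac12\|u\|_L^2$ for all $y$ and all $u$ supported on a single block. If $\hS$ is $\tau$-nice, then
\[
\Exp\,\phi(x+h_{[\hS]})\le\phi(x+\alpha h)+\frac\alpha2\|h\|_L^2,\qquad x,h\in\R^N .
\]
\end{lem}

\begin{proof}
The case $\tau=n$ is trivial, so let $\tau<n$. Draw $i_1,\dots,i_\tau$ uniformly from $[n]$ without replacement. For $0\le k\le\tau$, put
\[
T_k=\{i_1,\dots,i_k\},\qquad t_k=\frac{\tau-k}{n-k},\qquad y_k=x+h_{[T_k]}+t_kh_{[T_k^c]} .
\]
Then $y_0=x+\alpha h$, and $y_\tau$ is distributed as $x+h_{[\hS]}$. For $k<\tau$,
\[
y_{k+1}=z_k+(1-t_{k+1})h_{[\{i_{k+1}\}]},\qquad\text{where}\quad z_k=x+h_{[T_k]}+t_{k+1}h_{[T_k^c]} .
\]
The point $z_k$ is determined by $T_k$. Moreover $\Exp[y_{k+1}\mid T_k]=y_k$, because $t_{k+1}+\frac{1-t_{k+1}}{n-k}=t_k$. The hypothesis at $z_k$ therefore gives
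\[
\Exp[\phi(y_{k+1})\mid T_k]\le\phi(z_k)+\ve{\nabla\phi(z_k)}{y_k-z_k}+\tfrac12\Exp\big[\|h_{[\{i_{k+1}\}]}\|_L^2\mid T_k\big].
\]
By convexity, the first two terms on the right add up to at most $\phi(y_k)$. Unconditionally, $i_{k+1}$ is uniform on $[n]$, so $\Exp\,\phi(y_{k+1})\le\Exp\,\phi(y_k)+\frac1{2n}\|h\|_L^2$. Now sum over $k$.
\end{proof}

\begin{thm}[ESO for every $p$]\label{thm:free}
If $\hS$ is $\tau$-nice and $1\le p\le2$, then $(f_\mu,\hS)\sim\ESO\big(\frac{\beta_4'}{\mu\sigma},w^*\big)$ with $\beta_4'=1+\omega\tau/n$.
\end{thm}

\begin{proof}
By \eqref{eq:det} with $|S|=1$, Lemma~\ref{lem:mart} applies to $f_\mu$ with $L=w^*/(\mu\sigma)$. By \eqref{eq:det} with $S=[n]$,
\[
f_\mu(x+\alpha h)\le f_\mu(x)+\alpha\ve{\nabla f_\mu(x)}{h}+\tfrac12\alpha^2\omega\|h\|_L^2 .
\]
Combining the two estimates gives \eqref{eq:eso}.
\end{proof}

We close with two consequences.

\begin{enumerate}
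\item The value $\beta_4'$ may be used in parts (i) of Theorems~\ref{thm:smooth} and~\ref{thm:nonsmooth}, and in parts (ii) for the variant with rejection. In the L-infinity regression experiment of \cite[Table 1]{FR}, where $n=100{,}000$, $\omega=6{,}061$ and $\tau=16$, the reported factor is $5.4$, while $\beta_4'<1.97$.

\item For $n\ge2$ we have $\beta_4'-\beta_2'=1-\frac{(n-\omega)(n-\tau)}{n(n-1)}\le1$. The Euclidean formula is thus valid for every $p$ up to an additive $1$. This partly answers a question left open in \cite{FR}, namely why Nesterov separable and partially separable functions lead to the same formula. The proof of Theorem~\ref{thm:free} uses only convexity, block smoothness with constants $L_i$, and $\omega$-smoothness in the norm $\|\cdot\|_L$. Partially separable functions have these three properties as well \cite{RT}.
\end{enumerate}

{\footnotesize
\begin{thebibliography}{99}

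\bibitem{Ada}
O.~Fercoq. Parallel coordinate descent for the Adaboost problem. arXiv:1310.1840, 2013.

\bibitem{FR}
O.~Fercoq and P.~Richt\'arik. Smooth minimization of nonsmooth functions with parallel coordinate descent methods. arXiv:1309.5885, September 2013.

\bibitem{APPROX}
O.~Fercoq and P.~Richt\'arik. Accelerated, parallel and proximal coordinate descent. \emph{SIAM Journal on Optimization}, 25(4):1997--2023, 2015. arXiv:1312.5799.

\bibitem{HR}
F.~Hanzely and P.~Richt\'arik. Accelerated coordinate descent with arbitrary sampling and best rates for minibatches. arXiv:1809.09354, 2018.

\bibitem{LT}
J.~Lindenstrauss and L.~Tzafriri. \emph{Classical Banach Spaces II: Function Spaces}. Springer, 1979.

\bibitem{Nes}
Yu.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103:127--152, 2005.

\bibitem{Pis}
G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel Journal of Mathematics}, 20:326--350, 1975.

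\bibitem{QR}
Z.~Qu and P.~Richt\'arik. Coordinate descent with arbitrary sampling II: expected separable overapproximation. arXiv:1412.8063, 2014.

\bibitem{RT0}
P.~Richt\'arik and M.~Tak\'a\v{c}. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. \emph{Mathematical Programming}, 144:1--38, 2014.

\bibitem{RT}
P.~Richt\'arik and M.~Tak\'a\v{c}. Parallel coordinate descent methods for big data optimization. \emph{Mathematical Programming}, 156:433--484, 2016. arXiv:1212.0873.

\bibitem{SV}
S.~Salzo and S.~Villa. Parallel random block-coordinate forward-backward algorithm: a unified convergence analysis. arXiv:1906.07392, 2019.

\bibitem{Ser}
R.~J.~Serfling. Probability inequalities for the sum in sampling without replacement. \emph{Annals of Statistics}, 2:39--48, 1974.

\bibitem{TTR}
R.~Tappenden, M.~Tak\'a\v{c} and P.~Richt\'arik. On the complexity of parallel coordinate descent. arXiv:1503.03033, 2015.

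\end{thebibliography}
}

\end{document}
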